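# The Price of Adapting to Arbitrary Computation Dynamics: Tight Trade-offs Between Time, Stops and Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

In the universal computation model of Tyurin (2025), $n$ workers have arbitrary time-varying computation powers. Rennala SGD solves smooth nonconvex homogeneous problems in $K=\Theta(L\Delta/\varepsilon)$ *rounds*, where a round is the time needed for $S=\Theta(1+\sigma^2/\varepsilon)$ new stochastic gradients. It does not know the powers, and instead stops all workers and sends them a new point in every iteration. We determine how far these costs can be reduced. Consider randomized zero-respecting methods that do not know the powers, use at most $B$ stops and $D\ge 2KS$ messages in expectation, and meet their deadline with probability $3/4$ under all powers. For $\varepsilon$ below a constant multiple of $L\Delta$, the optimal number of rounds is
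$$\Theta\Big(K+\tfrac{K^2n}{D}+\min\Big\{K^2,\ K\sqrt{\tfrac nS},\ \tfrac{K^2n}{B}\Big\}\Big).$$
It is attained by a new method, Reserve SGD. Methods that neither stop nor idle, including Asynchronous SGD and Ringmaster ASGD without stops, need $\Omega(Kn/S)$ rounds in the worst case. No method of our class with a finite guarantee improves the worst-case computation work of Rennala SGD by more than a constant factor.

## 1 Introduction

Workers in a parallel system slow down, disconnect and return without warning. Tyurin (2025) described such behavior by arbitrary computation powers and found the optimal time complexity of stochastic optimization for every choice of them. Rennala SGD attains it with no information about the powers.

This adaptivity consumes resources that the time complexity does not count. To collect $S$ gradients, Rennala SGD interrupts up to $n$ computations and transmits $n$ copies of the model, even when $n\gg S$. A method that knew the powers would need no interruptions and only $S$ transmissions. Moreover, interrupting a GPU computation is often impractical (Begunov & Tyurin, 2026). We ask how much time must be lost if these resources are limited.

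### 1.1 Problem setup

We minimize $f:\mathbb R^d\to\mathbb R$ starting from $x^0=0$ and look for a point with $\mathbb E\|\nabla f(x)\|^2\le\varepsilon$. The dimension is unrestricted.

**Assumption 1.1.** The gradient of $f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 1.2 (Homogeneous setup).** All workers use the same stochastic gradient $\nabla f(x;\xi)$. It satisfies $\mathbb E\nabla f(x;\xi)=\nabla f(x)$ and $\mathbb E\|\nabla f(x;\xi)-\nabla f(x)\|^2\le\sigma^2$.

Throughout,
$$K:=\lceil 24L\Delta/\varepsilon\rceil,\qquad S:=\max\{\lceil\sigma^2/\varepsilon\rceil,1\},\qquad N:=n/S.$$
The constants $c,c'>0$ and those hidden in $O,\Omega,\Theta$ are universal. We use $1/0=\infty$.

### 1.2 Related Work

**Fixed computation times.** Tyurin & Richtárik (2023) introduced Rennala SGD and proved its optimality for constant worker speeds. Stops are not needed in that model.

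**Arbitrary dynamics.** The closest work is Tyurin (2025), whose optimal method uses stops and messages freely. Maranjyan et al. (2025a) proposed Ringmaster ASGD, with and without stops, and presented it as optimal under arbitrary dynamics. Their guarantee uses a recursion like (1) below, with a constant factor inside the floor. Our results are consistent with that guarantee, but show that such a constant matters: the version without stops loses a factor $\Omega(N)$ in the worst case. The heterogeneous setup is different, because optimal methods wait for every worker anyway. There, Ringleader ASGD needs neither stops nor idle workers (Maranjyan & Richtárik, 2025).

**Random computation times.** Begunov & Tyurin (2026) proved a lower bound for methods without stops under sub-exponential times. It has the same order as the bound for fixed times. MindFlayer SGD (Maranjyan et al., 2024) gains from restarts because a restart resamples the duration. In the universal model, a stop never makes a gradient arrive sooner and only changes the query point. Maranjyan et al. (2025b) reduce wasted work by learning the distributions of the times.

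**Scheduling.** Awerbuch et al. (1996) used randomization to place jobs on workstations of unknown availability. Alistarh et al. (2016) showed that a class of lock-free algorithms completes an operation every $O(\sqrt n)$ steps under a uniformly random scheduler. Their square root also comes from work that becomes stale when another process succeeds. We treat arbitrary schedules and prove lower bounds over a whole class of methods.

## 2 Contributions

Our lower bounds concern randomized zero-respecting methods that do not know the powers. They assume $\varepsilon\le c'L\Delta$ and are worst-case over the powers.

♠ We prove a lower bound for all budgets of stops and messages (Theorem 5.1). For failure probability $1/4$ and $D\ge2KS$, Reserve SGD matches it up to constants (Corollary 5.3).

♣ Without stops, the optimal slowdown at failure probability $\delta\le1/4$ is $1+\min\{K/\delta,\sqrt{N/\delta},N\}$. This holds up to constants in an explicit range of $\delta$, and up to a factor $\log N$ elsewhere (Theorem 6.1).

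♦ Under the expectation criterion of Tyurin (2025), the optimal slowdown without stops is $\Theta(\sqrt N)$ when $N\ge1$ and $K\ge\sqrt N\log(2N)$. It is $\Theta(N)$ if workers may not idle (Theorems 6.2 and 6.3).

♥ Any finite deadline that is met with probability $3/4$ under all powers forces $\Omega(K(n+S))$ units of work. This matches the work of Rennala SGD (Theorem 5.4).

## 3 Universal Computation Model

Worker $i$ has a locally Riemann integrable power $v_i:[0,\infty)\to[0,\infty)$, fixed before the run. Let $V_i(t):=\int_0^tv_i$. One stochastic gradient requires one unit of work. Set $\bar t_0:=0$ and
$$\bar t_r:=\min\Big\{t\ge \bar t_{r-1}:\ \sum_{i=1}^n\lfloor V_i(t)-V_i(\bar t_{r-1})\rfloor\ge S\Big\},\qquad\min\emptyset=\infty.\tag{1}$$
We call $[\bar t_{r-1},\bar t_r]$ *round* $r$. Tyurin (2025) showed that Rennala SGD finishes by $\bar t_K$, and proved a lower bound of the same form up to universal constants. We therefore compare methods by the index $R$ in a deadline $\bar t_R$, and call $R/K$ the *slowdown*.

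**Example 3.1 (Known powers).** If the powers are known, one can start in each round only $S$ computations that will finish in it. This meets the deadline $\bar t_K$ with no stops, at most $KS$ messages and $KS$ units of work.

**Example 3.2 (One worker at a time).** Given $I_1,I_2,\ldots\in[n]$, let $v_i(t)=\mathbb 1[I_u=i]$ for $t\in(u-1,u]$. Then $\bar t_r=rS$, so a slowdown in rounds is the same slowdown in seconds.

## 4 Preliminaries

We keep the actions of the protocol of Tyurin (2025) and allow internal randomness.

> **Protocol 1.**
> 1. Each worker is idle or holds one *job*. Initially all are idle.
> 2. At any time, the method may start a job at a point $x$ on an idle worker, *stop* a running job and lose its work, or halt with an output $\hat x$.
> 3. Unless stopped, a job started on worker $i$ at time $s$ finishes at the first $t$ with $V_i(t)-V_i(s)=1$. The method then receives the report $(t,i,\nabla f(x;\xi))$ with an independent sample $\xi$, and the worker becomes idle.

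The method knows $n,L,\Delta,\sigma^2,\varepsilon$, but not the powers. Its actions up to time $t$ are measurable functions of a random seed and the reports received up to time $t$. It takes finitely many actions in bounded time. The state "at time $t$" is the state after all actions at $t$.

All methods are *zero-respecting*: each query and the output are supported on the union of the supports of the gradients received so far.

A *message* is the start of a job at a point different from that of the worker's previous job, or different from $x^0$ if there was none. Messages take no time. A method has *budgets* $B$ and $D$ if its expected numbers of stops and messages are at most $B$ and $D$ on every instance.

**Definition 4.1.** Let $R\in\mathbb N$, and let $\theta$ be the halting time. An *$(R,\delta)$-method* satisfies
$$\mathbb P(\theta>\bar t_R)\le\delta\qquad\text{and}\qquad\mathbb E\big[\|\nabla f(\hat x)\|^2\,\mathbb 1[\theta<\infty]\big]\le\varepsilon$$
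for all powers and all problems satisfying Assumptions 1.1 and 1.2.

Rennala SGD is a $(K,0)$-method with budgets $B=D=nK$. We also use the criterion from the lower bounds of Tyurin (2025).

**Definition 4.2.** A method *converges in $R$ rounds in expectation* if $\mathbb E\min_x\|\nabla f(x)\|^2\le\varepsilon$ on every instance with $\bar t_R<\infty$. The minimum is over $x^0$ and all points queried or returned by time $\bar t_R$.

## 5 Limited Stops and Messages

We begin with the lower bound.

**Theorem (Informal).** *A slowdown $\rho$ much smaller than $\min\{K,\sqrt N\}$ requires $\Omega(nK/\rho)$ stops and $\Omega(nK/\rho)$ messages.*

**Theorem 5.1.** *Let $\varepsilon\le c'L\Delta$, $\delta\in[0,1/4]$ and $B,D\in[0,\infty]$. Every $(R,\delta)$-method with budgets $B$ and $D$ satisfies*
$$R\ge cK\Big(1+\min\Big\{N,\frac{nK}{D}\Big\}+\min\Big\{\frac K\delta,\sqrt{\frac N\delta},\,N,\,\frac{nK}B\Big\}\Big).\tag{2}$$

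### 5.1 Optimal algorithm

A *$q$-coin* shows heads with probability $q$, independently of everything else.

> **Method 2: Reserve SGD.**
> **Input:** reserve probability $\alpha$, call probability $q\in(0,1]$, and a mode (with or without stops).
> 1. Put each worker in the *reserve* independently with probability $\alpha$. The others are *regular*.
> 2. For $k=0,\dots,K-1$:
>    - Toss a $q$-coin for every worker. On heads, the worker is *called* for this iteration. In the mode with stops, its running job is also stopped.
>    - Apply these rules until $S$ fresh gradients have arrived:
>      - An idle called worker starts a job at $x^k$. Such a job and its gradient are *fresh* until this iteration ends.
>      - An idle uncalled regular worker starts a job at its previous point ($x^0$ if it has none).
>      - An idle uncalled reserve worker stays idle.
>      - When a regular worker finishes a job, toss a new $q$-coin before its next job. On heads, it is called.
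>    - Set $x^{k+1}=x^k-\frac1{2L}g^k$, where $g^k$ is the mean of the first $S$ fresh gradients.
> 3. Return a uniformly random point among $x^0,\dots,x^{K-1}$.

Simultaneous reports are ordered by worker index and are received before any other action. If they complete the batch, the next iteration begins before any coin is tossed or any job is started.

For $\alpha=0$ and $q=1$, this is Rennala SGD with or without stops. The two kinds of workers have different roles. A regular worker keeps computing, even at an old point, so that the server notices when it becomes fast. A reserve worker waits, so that it can accept a new point without a stop.

**Theorem 5.2.** *Let Assumptions 1.1 and 1.2 hold, let $\delta\in(0,1/4]$, and put $m:=1/q$. Reserve SGD sends at most $K(2qn+S)$ messages in expectation. Moreover:*

*(a) With stops and $\alpha=0$, it makes at most $qnK$ stops in expectation. It is an $(R,\delta)$-method for $R\ge K+2m\,(K+\ln(1/\delta)/S)$.*

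*(b) Without stops, with $\alpha=\delta/11$ and $m\ge\min\{64K,\sqrt{\alpha N}\}$, it is an $(R,\delta)$-method for*
$$R>\frac{160Km+96(K+m)\ln(1/\alpha)/S}{\alpha}.$$

*(c) Without stops, with $\alpha=0$ and $q=1$, it is a $(K(\lceil N\rceil+1),0)$-method.*

**Corollary 5.3.** *Let $\varepsilon\le c'L\Delta$, $B\ge0$ and $D\ge2KS$. The smallest $R$ for which an $(R,1/4)$-method with budgets $B$ and $D$ exists is*
$$\Theta\Big(K+\frac{K^2n}{D}+\min\Big\{K^2,\ K\sqrt N,\ \frac{K^2n}B\Big\}\Big).$$

*Proof.* The lower bound follows from (2), since $nK/D\le N$. For the upper bound, let $m_D:=\max\{1,4nK/D\}$. Every $m\ge m_D$ respects the message budget. Use Theorem 5.2(b) with $m=\max\{m_D,\min\{64K,\sqrt N\}\}$ or, if $B>0$, Theorem 5.2(a) with $m=\max\{m_D,nK/B\}$. Each gives $R=O(Km)$, and we take the better one. ∎

For example, let $K\ge\sqrt N\ge1$ and $D=\infty$. Up to $\sqrt{nS}$ stops per iteration save only a constant factor. Beyond that, the slowdown is inversely proportional to the number of stops, and it becomes constant at $\Theta(n)$ stops per iteration.

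### 5.2 Computation work

The *work* of a run is $\sum_i\int_0^\theta v_i(t)\,\mathbb 1[i\text{ holds a job at }t]\,dt$. Rennala SGD uses at most $K(n+S)$ units. Indeed, fewer than $S$ jobs finish before an iteration ends, and at most $n$ others are started in it. Accepting a later deadline does not reduce this cost.

**Theorem 5.4.** *Let $\varepsilon\le c'L\Delta$ and $R\in\mathbb N$. For the constant powers $v_i\equiv1$, there is a problem on which every $(R,1/4)$-method has expected work $\Omega(K(n+S))$.*

## 6 Methods Without Stops

We now take $B=0$ and $D=\infty$. In Theorem 5.2(a), reliability costs only an additive logarithm. Without stops, the cost is polynomial in $1/\delta$ until the slowdown reaches $N$.

**Theorem 6.1.** *Let $\varepsilon\le c'L\Delta$, $\delta\in[0,1/4]$ and $\rho:=1+\min\{K/\delta,\sqrt{N/\delta},N\}$. Suppose that $\delta N\le1$ or $\ln(1/\delta)\le S\min\{K,\sqrt{\delta N}\}$. Then the smallest $R$ for which an $(R,\delta)$-method without stops exists is $\Theta(K\rho)$. In the remaining cases, it is $\Omega(K\rho)$ and $O(K\rho\log N)$.*

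In particular, a deadline that holds almost surely, like that of Rennala SGD, costs a factor $\Theta(1+N)$.

The expectation criterion needs an additional idea, because a run that stalls early can leave a large gradient. We handle this by letting the reserve grow during the run.

**Theorem 6.2.** *Let $\varepsilon\le c'L\Delta$ and $N\ge1$. A method without stops needs $\Omega(K\min\{K,\sqrt N\})$ rounds to converge in expectation. Reserve SGD, run in phases and without stops, converges in $O(K\sqrt N+N\log(2N))$ rounds in expectation. Hence the optimum is $\Theta(K\sqrt N)$ for $K\ge\sqrt N\log(2N)$.*

**Theorem 6.3.** *Let $\varepsilon\le c'L\Delta$. Among methods without stops that keep every worker busy until they halt, the optimal number of rounds is $\Theta(K(1+N))$. This holds under Definition 4.2, and under Definition 4.1 for every $\delta\le1/4$.*

This lower bound covers Asynchronous SGD (Mishchenko et al., 2022) and the versions of Rennala SGD and Ringmaster ASGD without stops, for all choices of their parameters.

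**Example 6.4 (Exact gradients).** Let $\sigma=0$ and $K\ge\sqrt n\log(2n)$. The lower bounds of Theorems 6.2 and 6.3 use only the powers of Example 3.2. In the worst case over these powers, the optimal times to converge in expectation are:

| Methods | Seconds |
|---|---|
| Stops allowed | $\Theta(K)$ |
| No stops, idle workers allowed | $\Theta(K\sqrt n)$ |
| No stops, no idle workers | $\Theta(Kn)$ |

These powers deliver one unit of work at a time. If each delivery were doubled, a worker could finish its old job and a fresh one, and the gap would vanish. Thus a constant inside the floor in (1) can change the time by a factor of order $n$.

## 7 Conclusion

For zero-respecting methods in the homogeneous setup, the overhead of Rennala SGD is necessary for adapting to unknown powers. When $K$ and $N$ are large, constant slowdown requires a constant fraction of its stops and messages. Corollary 5.3 gives the joint trade-off. We leave open the logarithmic gap in Theorem 6.1, message budgets below $2KS$, and the exact expectation complexity for $K<\sqrt N\log(2N)$.

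## References

- D. Alistarh, K. Censor-Hillel, N. Shavit. Are lock-free concurrent algorithms practically wait-free? *J. ACM*, 2016.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2022.
- B. Awerbuch, Y. Azar, A. Fiat, T. Leighton. Making commitments in the face of uncertainty: how to pick a winner almost every time. *STOC*, 1996.
- G. Begunov, A. Tyurin. Do we need Asynchronous SGD? On the near-optimality of synchronous methods. arXiv:2602.03802, 2026.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.
- A. Maranjyan, O. Shaikh Omar, P. Richtárik. MindFlayer SGD. arXiv:2410.04285, 2024.
- A. Maranjyan, A. Tyurin, P. Richtárik. Ringmaster ASGD. arXiv:2501.16168, 2025a.
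- A. Maranjyan, E. M. Saad, P. Richtárik, F. Orabona. ATA: Adaptive task allocation for efficient resource management in distributed machine learning. *ICML*, 2025b.
- A. Maranjyan, P. Richtárik. Ringleader ASGD. arXiv:2509.22860, 2025.
- K. Mishchenko, F. Bach, M. Even, B. Woodworth. Asynchronous SGD beats minibatch SGD under arbitrary delays. arXiv:2206.07638, 2022.
- A. Tyurin. Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics. *ICLR*, 2025. arXiv:2408.04929.
- A. Tyurin, P. Richtárik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. arXiv:2305.12387, 2023.

## A Proof Techniques

**Upper bounds.** We encode the powers as a word whose letters are workers. If letters repeat often, the regular workers finish the iterations. Otherwise many different reserve workers appear, and some of them have just been called. The difficulty is that the iteration boundaries depend on the random reserve. We therefore cut the word by a deterministic rule that counts repeats, and compare the iterations with these pieces.

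**Lower bounds.** The function is the chain of Carmon et al. (2020) and Arjevani et al. (2022). The new part concerns the powers. In every second, one unit of work goes to a random worker that has not been chosen recently. Fast progress needs new jobs on such workers, and these jobs cost stops or idle time. Idle time is limited, because an idle worker might be the only one with any power in the next instant.

## B Proofs of the Upper Bounds

### B.1 Accuracy, stops and messages

The timing of Reserve SGD does not depend on the samples $\xi$. Given the coins and the reserve, the iterates are therefore those of minibatch SGD with variance at most $\sigma^2/S\le\varepsilon$. The standard descent inequality (Ghadimi & Lan, 2013) gives
$$\mathbb Ef(x^{j+1})\le\mathbb Ef(x^j)-\tfrac{3}{8L}\mathbb E\|\nabla f(x^j)\|^2+\tfrac{\varepsilon}{8L}.$$
Conditionally on any timing that completes $k\ge1$ iterations,
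$$\frac1k\sum_{j<k}\mathbb E\|\nabla f(x^j)\|^2\le\frac{8L\Delta}{3k}+\frac\varepsilon3.\tag{3}$$
For $k=K$, this proves the accuracy condition of Definition 4.1. The expected number of stops is at most $qn$ per iteration.

Let $\tau_k$ be the time at which iteration $k$ begins, with $\tau_k=\infty$ if it never does. Number each worker's jobs in iteration $k$ so that job 1 is the one it holds at time $\tau_k$. For a regular worker, every job $j\ge2$ has its own coin, and heads makes that job fresh.

The number of messages in an iteration is at most the number of heads. There are $n$ initial tosses, and one more for each job that a regular worker finishes before $\tau_{k+1}$. At most $n$ of those jobs have number 1.

Given the past and the initial tosses, the order in which the remaining regular jobs would finish is fixed. The iteration ends no later than the $S$-th of them with heads. So at most $S/q$ of them finish before $\tau_{k+1}$ in expectation.

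Each coin is independent of the decision to toss it. The expected number of heads per iteration is thus at most $q(2n+S/q)=2qn+S$.

### B.2 Slots

For use in Theorem 6.2, we analyze a *phase* of $\kappa$ iterations with a newly drawn reserve. Condition on the history before the phase, and number its iterations from zero. Suppose it starts at $\tau_0\le\bar t_{r_0}$. Let $\chi=0$ if no jobs are inherited from before the phase, and $\chi=1$ otherwise. Theorem 5.2 is the case $\kappa=K$ and $r_0=\chi=0$.

Let $F:=\{\tau_\kappa>\bar t_{r_0+R}\}$ be the failure event. We may assume $\bar t_{r_0+R}<\infty$.

For each round $r=r_0+1,\dots,r_0+R$, use (1) to choose integers $0\le b_i\le\lfloor V_i(\bar t_r)-V_i(\bar t_{r-1})\rfloor$ with sum $S$. Write down $b_i$ copies of the letter $i$. Concatenating the rounds gives a deterministic word of length $M:=RS$, whose positions we call *slots*.

For $k<\kappa$, let $Q_k$ be the interval of slots from the rounds with $\tau_k\le\bar t_{r-1}$ and $\bar t_r<\tau_{k+1}$. A round that lies in no $Q_k$ is *uncovered*. We use three facts.

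- **(S1)** A worker with $j$ slots in $Q_k$ receives at least $j$ units of work between $\tau_k$ and some time before $\tau_{k+1}$.
- **(S2)** Two consecutive covered rounds lie in the same $Q_k$, since the second starts before $\tau_{k+1}$.
- **(S3)** On $F$, fewer than $\kappa$ rounds are uncovered. Indeed, for each such round, $(\bar t_{r-1},\bar t_r]$ contains one of $\tau_1,\dots,\tau_{\kappa-1}$.

### B.3 Proof of Theorem 5.2(a) and (c)

**(a)** Draw in advance a coin $\omega_{k,i,j}$ for job $j$ of worker $i$ in iteration $k$, where $\omega_{k,i,1}$ is the initial toss. Since stops are enabled, heads makes the job fresh also for $j=1$.

At time $\tau_k$, list the slots of the rounds that start at or after $\tau_k$. Give the $j$-th occurrence of worker $i$ the coin $\omega_{k,i,j}$. The interval $Q_k$ is an initial part of this list. By (S1), all corresponding jobs finish before $\tau_{k+1}$, so this part contains fewer than $S$ heads.

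On $F$, (S3) gives $\sum_k|Q_k|\ge(R-K)S\ge2m(KS+\ln(1/\delta))$. By Lemma D.2, this has probability at most $\delta$.

**(c)** Any $\lceil N\rceil+1$ consecutive rounds that start at or after $\tau_k$ contain at least $n+S$ slots. Workers never pause, so at least $n+S$ jobs finish in them. At most $n$ of these were started before $\tau_k$. Hence iteration $k$ is over by the end of those rounds. By induction, a phase takes at most $\kappa(\lceil N\rceil+1)$ rounds, from any initial state. ∎

### B.4 Proof of Theorem 5.2(b)

The claim is a special case of the following lemma.

**Lemma B.1.** *Consider a phase without stops. Let $0<\alpha\le1/2$, $\lambda:=\ln(1/\alpha)$ and $m=1/q\ge\min\{64\kappa,\sqrt{\alpha N}\}$. Then $\mathbb P(F)\le11\alpha$ whenever*
$$R>\frac{160\kappa m+96(\kappa+m)\lambda/S}{\alpha}+32\chi N.\tag{4}$$

*Proof.* **(Step 1: Segments.)** Let $\Gamma:=\lceil2m(S+\lambda)\rceil$. Since $\alpha(S+\lambda)\le S$, we have $\alpha\Gamma\le3mS$.

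Within an interval of the word, a slot is a *repeat* if its worker occurs earlier in that interval, and is *new* otherwise. Cut the word from left to right into segments, closing a segment as soon as it has $2\Gamma$ repeats. Such segments are *full*. Only the last segment may fail to be full. This partition is deterministic.

Call a full segment *absorbed* if it is contained in some $Q_k$. We claim that each full segment is absorbed with probability at most $3\alpha$.

By Markov's inequality, more than $\Gamma$ of its repeats belong to the reserve with probability at most $2\alpha$. Condition on a reserve for which at least $\Gamma$ repeats are regular. Regular workers never pause and are never stopped. Their job times during the phase are therefore fixed, and we can attach coins to their jobs in advance.

A regular worker with $j\ge1$ slots in the segment finishes at least $j$ consecutive jobs during the rounds that meet the segment. All but the first are started inside these rounds. This specifies at least $\Gamma$ jobs in total.

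If the segment lies in $Q_k$, every one of these jobs with heads is fresh and finishes before $\tau_{k+1}$. So there are fewer than $S\le q\Gamma/2-\lambda$ heads. By Lemma D.1, this has probability at most $\alpha$, which proves the claim.

**(Step 2: Many segments.)** Suppose there are at least $4\kappa$ full segments. By (S2), a full segment that is not absorbed meets an uncovered round. A full segment is longer than $S$, so a round meets at most two of them.

On $F$, (S3) then shows that fewer than $2\kappa$ full segments are not absorbed. Thus more than half are absorbed, and Markov's inequality gives $\mathbb P(F)\le6\alpha$.

From now on, assume there are fewer than $4\kappa$ full segments, hence at most $4\kappa$ segments in total.

**(Step 3: Many reserve workers appear.)** The total number of new slots in the segments is $Y\ge M-8\kappa\Gamma$.

Call a segment with $y$ new slots *bad* if it is absorbed, or if at most $\alpha y/2-\lambda$ of its new slots belong to the reserve. Otherwise it is *good*. The new slots of a segment belong to distinct workers. By Step 1 and Lemma D.1, a segment is bad with probability at most $4\alpha$.

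By Markov's inequality, outside an event of probability $8\alpha$, good segments contain at least $Y/2$ new slots. They then contain at least
$$\alpha Y/4-4\kappa\lambda\ge\alpha M/4-6\kappa mS-4\kappa\lambda$$
new slots of reserve workers. On $F$, all but at most $\kappa S$ of these lie in $\bigcup_kQ_k$.

Each $Q_k$ meets at most two good segments, because the middle one of three would be full and absorbed. Each worker has at most one new slot per segment. Let $\Pi$ be the set of pairs $(k,i)$ such that $i$ is a reserve worker with a slot in $Q_k$. We obtain
$$|\Pi|\ge\alpha M/8-4\kappa mS-2\kappa\lambda.\tag{5}$$

**(Step 4: Few reserve workers can appear.)** Call $(k,i)\in\Pi$ *free* if, at time $\tau_k$, worker $i$ holds no job started before $\tau_k$.

Before the tosses of iteration $k$, list the reserve workers that hold no such job and have a slot in a round starting at or after $\tau_k$. Order them by their first such slot. The free pairs of iteration $k$ form an initial part of this list. By (S1), each of them with heads delivers a fresh gradient before $\tau_{k+1}$. By Lemma D.2, outside an event of probability $\alpha$, there are at most $2m(\kappa S+\lambda)$ free pairs.

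If $(k,i)$ is not free, the old job of worker $i$ finishes during iteration $k$, by (S1). So different pairs correspond to different jobs. Each such job is either inherited from before the phase, or is the last job that $i$ started in an earlier iteration in which its coin showed heads.

Let $n'\le\min\{n,M\}$ be the number of distinct workers in the word, and let $Z$ of them be in the reserve. By Lemma D.1, outside an event of probability $2\alpha$, we have $Z\le2\alpha n'+\lambda$, and their $\kappa Z$ coins show at most $2\kappa Z/m+\lambda$ heads. The number of pairs that are not free is then at most
$$4\kappa\alpha n'/m+2\kappa\lambda+\lambda+\chi(2\alpha n+\lambda).$$
If $m\ge64\kappa$, the first term is at most $\alpha M/16$. If $m\ge\sqrt{\alpha N}$, it is at most $4\kappa mS$. In both cases,
$$|\Pi|\le\alpha M/16+6\kappa mS+2m\lambda+4\kappa\lambda+2\chi\alpha n.\tag{6}$$

**(Step 5: Comparison.)** Outside events of total probability $11\alpha$, the event $F$ implies both (5) and (6). Together they give
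$$\alpha RS/16\le10\kappa mS+6(\kappa+m)\lambda+2\chi\alpha n,$$
which contradicts (4). ∎

### B.5 Upper bounds in Section 6

**Theorem 6.1.** If $\delta N\le1$, then $\rho=1+N$, and Theorem 5.2(c) applies.

Otherwise, $\mu:=\min\{K,\sqrt{\delta N}\}\ge1$ and $\rho=1+\mu/\delta$. Theorem 5.2(b) with $m=64\mu$ gives
$$R=O\Big(\frac K\delta\Big(\mu+\frac{\ln(1/\delta)}S\Big)\Big).$$
This is $O(K\rho)$ if $\ln(1/\delta)\le S\mu$. It is always $O(K\rho\log N)$, since $4\le1/\delta<N$.

**Theorem 6.2.** Let $j^*:=\lceil\frac14\log_2N\rceil$. Run phases $j=j^*,j^*-1,\dots,0$ in this order and without stops, continuing the same sequence of iterates. Phase $j$ has $\kappa_j:=\lceil K4^{-j}\rceil$ iterations.

Phase $j^*$ uses $\alpha=0$ and $q=1$. By Section B.3, it surely ends within $R_{j^*}=O(K\sqrt N+N)$ rounds.

Phase $j<j^*$ uses $\alpha_j:=8^{-j}/44$ and $m_j:=\sqrt{8^{-j}N}$. Since $8^j\le N^{3/4}$, we have $m_j\ge N^{1/8}$ and $\ln(1/\alpha_j)=O(m_j)$. Lemma B.1 therefore applies with failure probability $8^{-j}/4$ and
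$$R_j=O\big(8^j(\kappa_jm_j+m_j^2)+N\big)=O\big(2^{-j/2}K\sqrt N+N\big).$$

Give phase $j$ the deadline $\bar t_{R_{j^*}+\dots+R_j}$. The last deadline has index $R=O(K\sqrt N+N\log(2N))$. Let $k$ be the number of iterations completed by $\bar t_R$.

If no phase is late, then $k\ge K$. Phase $j<j^*$ is the first late phase with probability at most $8^{-j}/4$, and in that case $k\ge\kappa_{j+1}\ge K4^{-j-1}$. Hence
$$\mathbb E\frac1k\le\frac1K+\sum_{j\ge0}\frac{8^{-j}}4\cdot\frac{4^{j+1}}K=\frac3K.$$
By (3), $\mathbb E\min_{j<k}\|\nabla f(x^j)\|^2\le8L\Delta/K+\varepsilon/3\le\varepsilon$.

**Theorem 6.3.** Apply Theorem 5.2(c) and (3). ∎

## C Proofs of the Lower Bounds

Let $\operatorname{prog}(x)$ be the largest index of a nonzero coordinate of $x$, with $\operatorname{prog}(0)=0$. We use the following known construction, in the scaling of Tyurin (2025, proof of Theorem 5.1, Part 1).

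**Lemma C.1 (Carmon et al., 2020; Arjevani et al., 2022).** *Let $T:=\lfloor L\Delta/(3648\varepsilon)\rfloor\ge1$ and $p:=\min\{1058\varepsilon/\sigma^2,1\}$. There is a problem on $\mathbb R^T$ that satisfies Assumptions 1.1 and 1.2 with $\xi\sim\mathrm{Bernoulli}(p)$ and has the following properties:*

1. *$\operatorname{prog}(\nabla f(x;\xi))\le\operatorname{prog}(x)+\xi$ for all $x$.*
2. *$\|\nabla f(x)\|^2>2\varepsilon$ whenever $\operatorname{prog}(x)<T$.*

Fix this problem, and choose $c'$ so that $T\ge16$. Then $T=\Omega(K)$ and $1/p=\Omega(S)$.

The *level* $\ell(t)$ is the largest value of $\operatorname{prog}$ among the gradients received by time $t$, or zero if there are none. Every point queried or returned by time $t$ has $\operatorname{prog}\le\ell(t)$.

### C.1 Idle workers are rare

**Lemma C.2.** *For an $(R,\delta)$-method, any powers, any time $t$ and any worker $i$,*
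$$\mathbb P(i\text{ is idle at }t,\ \theta>t)\le\delta.$$

*Proof.* Let $v^0$ agree with the given powers on $[0,t]$ and vanish afterwards. For $\eta>0$, let $v^\eta$ equal $v^0$, except that worker $i$ has power $RS/\eta$ on $(t,t+\eta]$. Induction in (1) gives $\bar t_r\le t+r\eta/R$ under $v^\eta$ for all $r\le R$.

Couple the runs by using the same seed and samples. They agree up to time $t$. Let $E$ be the event in the statement. Let $\zeta$ be the first time after $t$ at which the run under $v^0$ halts or starts a job on $i$. Actions are locally finite, so $\zeta>t$.

On $E\cap\{\zeta>t+\eta\}$, the runs under $v^0$ and $v^\eta$ agree up to $t+\eta$, because the only worker with positive power holds no job. The run under $v^\eta$ then misses its deadline. Thus $\mathbb P(E,\ \zeta>t+\eta)\le\delta$. Let $\eta\downarrow0$. ∎

### C.2 The hard powers

Let $g:=\lfloor n/4\rfloor$. In Example 3.2, draw $I_u$ uniformly from the workers that do not occur among the previous $2g$ entries, or among all previous entries if there are fewer. The sequence is independent of the method's seed and of the samples. Given the past, each worker is chosen with probability at most $2/n$.

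We call $(u-1,u]$ *tick* $u$. Let $U_u$ be the number of idle workers at time $u$ if $\theta>u$, and zero otherwise.

**Lemma C.3.** *Suppose a method has budgets $B$ and $D$, and $\mathbb EU_u\le an$ for all integers $u\ge0$. Then $\mathbb E\ell(M)\le pM$ for all $M\in\mathbb N$. Moreover, for every integer $1\le w\le g$,*
$$\mathbb E\ell(M)\le1+\frac Mw+\frac{2pw}n\min\{D,\ B+an+4aM\}.\tag{7}$$

*Proof.* **(Step 1: Rises of the level.)** A job started after time $u-1$ cannot finish by time $u$. So the only job that can finish in tick $u$ is the one held by $I_u$ at time $u-1$.

Give this job the sample $\xi_u$, where the $\xi_u$ are i.i.d. The level rises by at most one per tick. A rise requires $\xi_u=1$ and a query whose $\operatorname{prog}$ equals the current level. This proves $\mathbb E\ell(M)\le pM$.

Apart from the first rise, at most $M/w$ rises come more than $w$ ticks after the previous one. Call the others *quick*.

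Consider a quick rise in tick $u$. Its query point could not have been used before the previous rise. Hence its job started at a positive time in
$$W_u:=(u-1-w,\ u-1].$$
The point is nonzero, so worker $I_u$ also received a message in $W_u$.

**(Step 2: Counting quick rises.)** Call a start on worker $i$ at time $s>0$ *cold* if $I_{u'}\ne i$ for all ticks $u'$ with $\lceil s\rceil-g\le u'\le\lceil s\rceil$. The start behind a quick rise in tick $u$ is cold, because $w\le g$ and $I_u$ differs from the previous $2g$ entries.

Let $A_u$ be the set of workers with a cold start in $W_u$. This set is determined by the history up to time $u-1$, including $I_1,\dots,I_{u-1}$. A quick rise in tick $u$ requires $I_u\in A_u$ and $\xi_u=1$. It therefore has probability at most $(2p/n)\,\mathbb E|A_u|$.

Let $J$ be the number of cold starts in $(0,M]$. Each lies in at most $w$ windows, so the expected number of quick rises is at most $(2pw/n)\,\mathbb EJ$. The same argument with messages in place of cold starts gives the bound $(2pw/n)D$.

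**(Step 3: Counting cold starts.)** A cold start on worker $i$ at time $s$ is of one of three kinds.

1. The previous job of $i$ was stopped. The expected number of such starts is at most $B$.
2. There was no previous job. Then $i$ was idle at time $0$, so there are at most $U_0$ such starts.
3. The previous job finished in some tick $u'$. Since the start is cold, $u'<\lceil s\rceil-g$. Worker $i$ was then idle at the integer times $u',\dots,\lceil s\rceil-1$. There are at least $g+1>n/4$ such times, all before $\theta$.

Different starts of the third kind use disjoint sets of worker–time pairs. Their number is thus at most $(4/n)\sum_{u<M}U_u$. Therefore $\mathbb EJ\le B+an+4aM$, which proves (7). ∎

### C.3 Proof of Theorem 5.1 and of the lower bounds in Section 6

Let $M:=RS$, which equals $\bar t_R$ for every realization of the hard powers. The method's guarantees hold for each realization, so they also hold on average.

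For an $(R,\delta)$-method with $\delta\le1/4$, we have $\mathbb P(\theta\le M)\ge3/4$. Lemma C.1 and the accuracy condition give $\mathbb P(\theta\le M,\ \ell(M)<T)\le1/2$. Under Definition 4.2, Lemma C.1 gives $\mathbb P(\ell(M)<T)\le1/2$. In both cases,
$$\mathbb P(\ell(M)\ge T)\ge1/4.$$
Hence $M\ge T$ and $\mathbb E\ell(M)\ge T/4$. Lemma C.3 gives $M\ge T/(4p)$, that is, $R=\Omega(K)$.

Take $w:=\lceil16M/T\rceil\le17M/T$, and let $a$ be as in Lemma C.3.

If $w>g$, then $w>n/4$. So $M\ge Tn/68$, that is, $R=\Omega(KN)$.

If $w\le g$, then (7) applies. Since $1+M/w\le T/8$, it yields
$$\frac T8\le\frac{34pM}{Tn}\min\{D,\ B+an+4aM\}.$$
Substituting $M=RS$, $T=\Omega(K)$ and $pS=O(1)$, we get
$$RD=\Omega(K^2n)\qquad\text{and}\qquad R\,(B+an+4aRS)=\Omega(K^2n).$$
In the second relation, one of the three terms accounts for at least a third of the sum. Thus
$$R=\Omega\Big(\min\Big\{\frac{K^2n}B,\ \frac{K^2}a,\ K\sqrt{\frac Na}\Big\}\Big).$$

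In both cases, (2) holds with $a$ in place of $\delta$. It remains to choose $a$.

- For Theorems 5.1 and 6.1, Lemma C.2 applied to each realization of the powers gives $a=\delta$.
- For Theorem 6.2, take $B=0$ and the trivial value $a=1$.
- For Theorem 6.3, take $B=0$ and $a=0$. ∎

### C.4 Proof of Theorem 5.4

Use the problem of Lemma C.1. With $v_i\equiv1$, every finished job lasts one second, so $\ell(t)\le t$. The accuracy condition then gives $\mathbb P(\theta<T)\le1/2$.

By Lemma C.2, for each $t<T$ and each $i$, with probability at least $1/4$ the method has not halted and worker $i$ holds a job at time $t$. Integrating over $t$ shows that the expected work is at least $nT/4$.

Also $\bar t_R<\infty$, so level $T$ is reached with probability at least $1/4$, as in Section C.3. Each finished job raises the level by at most one, and does so with conditional probability at most $p$. The expected number of finished jobs, and hence the expected work, is therefore at least $T/(4p)$. The two bounds give $\Omega(K(n+S))$. ∎

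## D Auxiliary Lemmas

**Lemma D.1 (Chernoff bounds).** *If $X$ is binomial with mean $\mu$ and $\lambda\ge0$, then*
$$\mathbb P(X\ge2\mu+\lambda)\le e^{-\lambda}\qquad\text{and}\qquad\mathbb P(X\le\mu/2-\lambda)\le e^{-\lambda}.$$

*Proof.* Apply Markov's inequality to $e^{\pm X}$. Use $\mathbb Ee^{\pm X}\le\exp(\mu(e^{\pm1}-1))$, together with $e-1\le2$ and $1-e^{-1}\ge1/2$. ∎

**Lemma D.2.** *For each iteration $k<\kappa$, suppose a finite list of distinct $q$-coins of that iteration is chosen using only the earlier history. Let $G_k$ be the length of any initial part of this list that contains fewer than $S$ heads. Then, for $\lambda\ge0$,*
$$\mathbb P\Big(\sum_{k<\kappa}G_k\ge\frac{2(\kappa S+\lambda)}q\Big)\le e^{-\lambda}.$$

*Proof.* In each iteration, read the list until its $S$-th head or its end. Then reveal the remaining randomness of that iteration. Every coin read is independent of everything revealed before it.

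The coins read thus form an initial part of an i.i.d. sequence, which we extend with independent coins. This part has length at least $\sum_kG_k$ and contains at most $\kappa S$ heads.

On the event in the statement, the first $z:=\lceil2(\kappa S+\lambda)/q\rceil$ coins contain at most $\kappa S\le qz/2-\lambda$ heads. Lemma D.1 completes the proof. ∎
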